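\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\orderO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{H[\bar{S}]}
\newcommand{\tr}{^\intercal}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The Four Growth Rates of the Chv\'atal-Gomory Rank in the $0/1$-Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a polytope in $[0,1]^n$, consider the subgraph of the $n$-cube induced by the $0/1$-points that it misses. Cornu\'ejols and Lee, and then Benchetrit, Fiorini, Huynh and Weltge, found conditions on this graph that force the Chv\'atal-Gomory rank (CG-rank) to be bounded. We determine the effect of every hereditary condition. If the graph is restricted to a class closed under taking induced subgraphs, then the largest CG-rank in dimension $n$ is $\orderO(1)$, $\Theta(\log\log n)$, $\Theta(n)$ or $\Theta(n^2)$. Each of the three jumps is caused by one explicit family of graphs. In particular, the CG-rank is bounded if and only if, for some $m$, the class excludes the graph formed by the subsets of $[m]$ of size at most two and the triples that meet $\{1,2\}$.

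We also characterize the hereditary classes with bounded split rank, and those with bounded gap (a measure of the facet coefficients of the integer hull). It turns out that sets of notch $4$ can have unbounded gap, which answers a question of Benchetrit et al. This can happen even when all their relaxations in the cube have bounded CG-rank.
\end{abstract}

\maketitle

\section{Introduction}

Let $R \subseteq \R^n$ be a rational polytope. If $a \in \Z^n$ and $a\tr x \ge \beta$ holds on $R$, then $a\tr x \ge \lceil \beta \rceil$ holds at every integer point of $R$. Adding all these cuts produces the \emph{Chv\'atal-Gomory closure} $R'$, which is again a rational polytope. We write $R^{(t)}$ for the result of $t$ such rounds. The least $t$ with $R^{(t)} = \conv(R \cap \Z^n)$ is finite~\cite{Chvatal73} and is called the \emph{CG-rank} of $R$. Throughout the paper, $R$ is a rational polytope in $[0,1]^n$, $S := R \cap \{0,1\}^n$, $\bar S := \{0,1\}^n \setminus S$, and $\HS$ is the subgraph of the $n$-cube induced by $\bar S$. Logarithms are to base $2$.

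Without assumptions on $S$, the largest CG-rank is $\Theta(n^2)$. The lower bound is due to Rothvo{\ss} \& Sanit\`a~\cite{RS}. The upper bound was recently proved by Del Pia~\cite{DelPia}, who removed a factor $\log n$ from the bound of Eisenbrand \& Schulz~\cite{ES}.

Cornu\'ejols \& Lee~\cite{CL} began the study of how the structure of $\HS$ limits the CG-rank. For instance, they showed that the rank is at most $4$ if $\HS$ has treewidth at most $2$. Benchetrit, Fiorini, Huynh, and Weltge~\cite{BFHW} explained such results by means of two parameters. The \emph{notch} of $S$ is the least $p$ such that $S$ meets all $p$-dimensional faces of the cube. The \emph{gap} of $S$ is the least $\Delta$ such that $\conv(S)$ has a linear description of the following kind: each inequality reads $a\tr x \ge \delta$ with $a \in \Z^n_{\ge 0}$ and $\delta \in \{0,\dots,\Delta\}$ after \emph{flipping} some coordinates (replacing $x_i$ by $1-x_i$), and its hyperplane is spanned by $0/1$-points. They bounded the CG-rank by $p + \Delta - 1$ whenever $\bar S \ne \emptyset$, and deduced two sufficient conditions for bounded rank. The rank is at most $t + 2t^{t/2}$ if $\HS$ contains no subdivision of $K_{t+2}$, and at most $8$ if $p \le 3$.

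In the other direction, they showed that the worst relaxation of $S$ in the cube has rank at least $p - 1$ and at least $\log \Delta / \log n - 1$. Since the latter bound depends on $n$, this left open whether bounded gap is necessary for bounded rank. They also asked whether the gap is bounded when $p \in \{4,5,6\}$.

The conditions on treewidth, subdivisions and notch all survive the deletion of points from $\bar S$. We classify all conditions on $\HS$ with this property. A class $\G$ of graphs is \emph{hereditary} if it is closed under isomorphism and under taking induced subgraphs. Let $r_\G(n)$ be the largest CG-rank of a polytope $R \subseteq [0,1]^n$ with $\HS \in \G$, or $0$ if there is none.

To describe the obstructions, we identify $0/1$-vectors with their supports. For $0 \le k \le m$, let
\[
 D_{k,m} := \{T \subseteq [m] : |T| \le 2\} \cup \{T \subseteq [m] : |T| = 3,\ T \cap [k] \neq \emptyset\}.
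\]
We call the elements of $[k]$ the \emph{hubs}. Let $B_m := D_{m,m}$ be the Hamming ball of radius $3$, and let $Q_m := \{0,1\}^m$. The same symbols denote the subgraphs of the cube induced by these sets. Since $D_{2,m} \subseteq B_m \subseteq Q_m$, each hereditary class falls under exactly one case of our main theorem.

\begin{thm} \label{thm:main}
Let $\G$ be a hereditary class of graphs.
\begin{enumerate}[(i)]
\item If $\G$ misses some $D_{2,m}$, then $r_\G(n) = \orderO(1)$.
\item If $\G$ contains every $D_{2,m}$ but misses some $B_m$, then $r_\G(n) = \Theta(\log\log n)$.
\item If $\G$ contains every $B_m$ but misses some $Q_m$, then $r_\G(n) = \Theta(n)$.
\item If $\G$ contains every $Q_m$, then $r_\G(n) = \Theta(n^2)$.
\end{enumerate}
\end{thm}

Case (iv) consists of the results of~\cite{RS,DelPia}; the other three cases are proved here. One consequence is that no hereditary condition leads to a worst-case rank of order $\log n$ or $\sqrt{n}$, say. The first two jumps can already be seen in terms of density.

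\begin{cor} \label{cor:mad}
Let $\G$ be the class of graphs all of whose subgraphs have average degree at most $d$. Then $r_\G(n)$ is $\orderO(1)$ if $d < 16/3$, is $\Theta(\log\log n)$ if $16/3 \le d < 6$, and is $\Theta(n)$ if $d \ge 6$.
\end{cor}

The constant in case (i) is polynomial in $m$. By a \emph{copy} of $X \subseteq \{0,1\}^m$ in $\{0,1\}^n$ we mean a set obtained from $X \times \{0\}^{n-m}$ by permuting and flipping coordinates.

\begin{thm} \label{thm:bounded}
Let $m \ge 4$. If $\bar S$ contains no copy of $D_{2,m}$, then the CG-rank of $R$ is at most $13m^2 \log(2m)$.
\end{thm}

This is optimal up to the logarithm, by~\cite{RS} in dimension $m-1$. Both sufficient conditions of~\cite{BFHW} are special cases, because $D_{2,4}$ contains $Q_3$, and $D_{2,t+1}$ contains a subdivision of $K_{t+2}$. In particular, the bound $t + 2t^{t/2}$ improves to $\orderO(t^2 \log t)$.

Changing the number of hubs gives two more characterizations. The second one concerns the split closure~\cite{CKS}, whose definition we recall in Section~\ref{sec:split}.

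\begin{thm} \label{thm:other}
Let $\G$ be a hereditary class, and consider the polytopes $R$ with $\HS \in \G$, in all dimensions.
\begin{enumerate}[(a)]
\item The gap of $S$ is bounded if and only if $\G$ misses some $D_{1,m}$.
\item The split rank of $R$ is bounded if and only if $\G$ misses some $B_m$.
\end{enumerate}
\end{thm}

Thus it takes one hub to make the gap large, two hubs to make the CG-rank large, and unboundedly many hubs to make the split rank large.

\subsubsection*{Paper structure}

Section~\ref{sec:obstructions} explains the role of each obstruction. It contains the lower bounds on the gap and on the CG-rank, and a bound on the facet coefficients in terms of the number of hubs. Theorem~\ref{thm:bounded} is proved in Section~\ref{sec:bounded}. In Section~\ref{sec:apx} we show that the CG-closures converge doubly exponentially fast once some $B_m$ is excluded, which is the source of the rate $\log\log n$. We assemble the proof of Theorem~\ref{thm:main} in Section~\ref{sec:main}, and treat the split rank in Section~\ref{sec:split}.

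\section{Discussion of the obstructions} \label{sec:obstructions}

We write $c(T) := \sum_{i \in T} c_i$. The examples in this section have the form $S = \{T \subseteq [n] : c(T) \ge \delta\}$. We then refer to coordinates as \emph{items}, to $c_i$ as the \emph{weight} of item $i$, and to $\delta$ as the \emph{demand}. Adding items of weight $\delta$ raises the dimension without changing $\bar S$.

\subsection{Bounded CG-rank does not imply bounded gap}

\begin{prop} \label{prop:onehub}
For every $L \ge 2$ and $n = 3L+4$, there is a set $S \subseteq \{0,1\}^n$ with $\bar S \subseteq D_{1,n}$, notch $4$, and gap at least $n-4$.
\end{prop}

\begin{proof}
Take a hub $h$ of weight $1$, three items of each weight $w \in \{L, \dots, 2L\}$, and demand $3L$. Any three items other than $h$ meet the demand, so $\bar S \subseteq D_{1,n}$ and the notch is at most $4$. It equals $4$ because $h$ and two items of weight $L$ do not meet the demand.

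Suppose that $a(T) = \beta$ for all sets $T$ of weight exactly $3L$. Considering pairs, we see that the items of weight $w$ have a common coefficient $a_w$, and that $a_w + a_{3L-w} = \beta$. For $L \le w < 2L$ we also have $a_h + a_w + a_{3L-1-w} = \beta$, and so $a_{w+1} = a_w + a_h$. Finally $3a_L = \beta$. Hence $a_{2L} = 2\beta/3$, $a_h = \beta/(3L)$, and $a = \frac{\beta}{3L}c$. As $\conv(S)$ is full-dimensional, $c\tr x \ge 3L$ defines a facet. One of its coefficients is $1$, so the gap is at least $3L$.
\end{proof}

Passing to $S \times \{0,1\}^{p-4}$, we see that the gap is unbounded for each notch $p \ge 4$. This answers the question of~\cite{BFHW}. Moreover, all relaxations in the cube of the sets in Proposition~\ref{prop:onehub} have CG-rank $\orderO(1)$. This follows from Theorem~\ref{thm:bounded} and the next lemma, which shows that for some absolute constant $m$, no $D_{1,n}$ contains a copy of $D_{2,m}$.

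\begin{lem} \label{lem:mad}
Fix $k \ge 1$. Every subgraph of $D_{k,m}$ has average degree at most $6 - \frac{2}{k+1}$, and the average degree of $D_{k,m}$ tends to this value as $m \to \infty$. The same holds for $B_m$ with the value $6$.
\end{lem}

\begin{proof}
Charge each edge to its larger end. Every vertex of $B_m$ receives at most $3$. In $D_{k,m}$, for each triple $T$, move a share $\frac{1}{k+1}$ of the edge between $T$ and $T \setminus \{\min T\}$ to its smaller end. A pair receives at most $k$ shares, so now every vertex has charge at most $3 - \frac{1}{k+1}$. This proves the upper bounds. For the limits, note that $D_{k,m}$ has $(k+1+o(1))\binom{m}{2}$ vertices and $(3k+2+o(1))\binom{m}{2}$ edges, and that almost all vertices of $B_m$ are triples.
\end{proof}

Since $Q_m$ is $m$-regular, Lemma~\ref{lem:mad} also reduces Corollary~\ref{cor:mad} to Theorem~\ref{thm:main}.

\subsection{Two hubs allow unbounded CG-rank}

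For the lower bounds we follow the strategy of Rothvo{\ss} \& Sanit\`a~\cite{RS}: add one fractional point to a knapsack polytope, and show that cutting it off quickly would require good Diophantine approximations. The next lemma is a variant of their progress estimate.

\begin{lem} \label{lem:survive}
Let $z \in \conv(S)$, $v \in \Z^n$, $\varepsilon > 0$ and $0 < \sigma \le 1$. Suppose that $a\tr z - \beta \ge \sigma$ for every inequality $a\tr x \ge \beta$ with integer data that is valid for $S$ and satisfies $1 \le a\tr v < 2/\varepsilon$. If $z - \varepsilon v \in R^{(t)}$, then $z - \frac{\sigma\varepsilon}{2} v \in R^{(t+1)}$.
\end{lem}

\begin{proof}
Suppose that a cut $a\tr x \ge \beta$ derived from $R^{(t)}$ is violated by $z - \frac{\sigma\varepsilon}{2}v$. With $s := a\tr z - \beta$ and $q := a\tr v$, we have $0 \le s < \sigma\varepsilon q/2$, and so $q \ge 1$. As $z - \varepsilon v \in R^{(t)}$, we also have $s - \varepsilon q > -1$. Hence $\varepsilon q - 1 < \varepsilon q/2$, that is, $q < 2/\varepsilon$. The hypothesis now gives $\sigma \le s < \sigma\varepsilon q/2 < \sigma$, a contradiction.
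\end{proof}

\begin{prop} \label{prop:twohubs}
For all large $n$, there is a polytope $R \subseteq [0,1]^n$ with $\bar S \subseteq D_{2,n}$ and CG-rank at least $\log\log n - \orderO(1)$.
\end{prop}

\begin{proof}
Let $A := \lfloor (n-2)/4 \rfloor$, $B := \lceil \sqrt{2}A \rceil \le 2A$ and $L := A + B$. Take hubs $h$ and $h'$ of weights $A$ and $B$, items $\ell_i$ of weight $L + i$ for $0 \le i < B$, and items $r_j$ of weight $L + j$ for $1 \le j \le B$. The demand is $3L$, and all remaining items have weight $3L$. Any four items meet the demand, and so do any three items that are not hubs. Thus the resulting set $S$ satisfies $\bar S \subseteq D_{2,n}$.

For $0 \le i < B$, the sets
\[
 U_i := \{h, \ell_i, r_{B-i}\}, \qquad
 V_i := \begin{cases} \{h', \ell_i, r_{A-i}\} & \text{if } i < A,\\ \{\ell_i, r_{L-i}\} & \text{if } i \ge A \end{cases}
\]
have weight exactly $3L$. Let $z$ be the average of these $2B$ points, and let $v$ be the unit vector of $h$. Then $z - \varepsilon v \notin \conv(S)$ for all $\varepsilon > 0$. The point $z - \frac12 v$ lies in the cube and is not integral, so $R := \conv(S \cup \{z - \frac12 v\})$ has the same $0/1$-points as $S$.

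Let $a\tr x \ge \beta$ be valid for $S$, with integer data, and suppose that $q := a_h$ satisfies $q \ge 1$ and $8q^2 \le A$. Each of the families $(U_i)$ and $(V_i)$ covers every item $\ell_i$ and every item $r_j$ exactly once. Hence the total slacks of the two families differ by $Bq - Aa_{h'}$. Slacks are nonnegative, so
\[
 a\tr z - \beta \ge \frac{|Bq - Aa_{h'}|}{2B}
 \ge \frac14 \Bigl( |\sqrt{2}q - a_{h'}| - \frac{q}{A} \Bigr)
 \ge \frac14 \Bigl( \frac{1}{4q} - \frac{1}{8q} \Bigr) = \frac{1}{32q}.
\]
Here we used that $|\sqrt{2}q - q'| \ge 1/(4q)$ for all $q' \in \Z$, a consequence of $|2q^2 - q'^2| \ge 1$.

Therefore Lemma~\ref{lem:survive} applies with $\sigma = \varepsilon/64$ whenever $32/A \le \varepsilon^2 \le 1$. Starting from $\varepsilon_0 = 1/2$, the recursion $\varepsilon_{t+1} = \varepsilon_t^2/128$ gives $\varepsilon_t = 2^{7 - 2^{t+3}}$. It follows that $z - \varepsilon_t v \in R^{(t)}$ as long as $2^{t+3} \le \log A$.
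\end{proof}

\subsection{A ball of radius three allows linear CG-rank}

\begin{prop} \label{prop:ball}
For all large $n$, there is a polytope $R \subseteq [0,1]^n$ with $\bar S \subseteq B_n$ and CG-rank $\Omega(n)$.
\end{prop}

\begin{proof}
Let $k := \lfloor (n-2)/4 \rfloor \ge 5$. We first find an odd number $b = \sum_{j=1}^k 2^{j-1} b_j$, with digits $b_j \in \{0,1\}$, such that
\begin{equation} \label{eq:hard}
 qb + \sum_{j=1}^k 2^{j-1} r_j \not\equiv 0 \pmod{2^k}
\end{equation}
for all integers $1 \le q \le 2^{k/4}$ and all $r \in \Z^k$ with $\|r\|_1 \le k/32$. The number of such $r$ is at most
\[
 32^{k/32} \sum_{r \in \Z^k} 32^{-\|r\|_1} = 2^{5k/32} (33/31)^k \le 2^{k/4}.
\]
Each pair $(q,r)$ rules out at most $\gcd(q,2^k) \le 2^{k/4}$ values of $b$. In total at most $2^{3k/4} < 2^{k-1}$ values are ruled out, so $b$ exists.

Take items $h_0, h_1$, and items $u_j, u_j', f_j, g_j$ for $j \in [k]$. We also write $u_0$ for $h_0$. Define $w(h_0) := 0$, $w(h_1) := 1$, and
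\[
 w(u_j) := w(u_j') := \tfrac12\bigl(w(u_{j-1}) + b_j\bigr), \qquad w(f_j) := -w(u_j), \qquad w(g_j) := -2w(u_j).
\]
All these numbers lie in $[-2,1]$. Give item $i$ the weight $8 + w(i)$, let the demand be $24$, and pad with items of weight $24$. Any four items meet the demand, so $\bar S \subseteq B_n$. For $j \in [k]$, the four sets
\[
 \{u_j, u_j', g_j\}, \qquad \{u_{j-1}, h_{b_j}, g_j\}, \qquad \{u_j, f_j, h_0\}, \qquad \{u_j', f_j, h_0\}
\]
are triples (recall that $b_1 = 1$) of weight exactly $24$. Let $z$ be the average of these $4k$ points. Let $v$ have entry $1$ at $h_1$, entry $-1$ at $h_0$, and zeros elsewhere. Again $z - \varepsilon v \notin \conv(S)$ for all $\varepsilon > 0$. Since $z_{h_1} \ge \frac{1}{4k}$ and $z_{h_0} \le \frac34$, the point $z - \frac{1}{4k}v$ is a non-integral point of the cube. Let $R$ be the convex hull of this point and $S$.

Let $a\tr x \ge \beta$ be valid for $S$, with integer data, and suppose that $q := a\tr v$ lies in $[1, 2^{k/4}]$. Put $\alpha_j := a_{u_j} - a_{h_0}$, so that $\alpha_0 = 0$. The alternating sum of the slacks of the four triples above is $r_j := 2\alpha_j - \alpha_{j-1} - b_j q$. These numbers satisfy $qb + \sum_j 2^{j-1} r_j = 2^k \alpha_k$. By~\eqref{eq:hard} we must have $\|r\|_1 > k/32$, and hence
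\[
 a\tr z - \beta \ge \frac{\|r\|_1}{4k} \ge \frac{1}{128}.
\]
Lemma~\ref{lem:survive} now shows that $z - \frac{1}{4k} 256^{-t} v \in R^{(t)}$ as long as $8k \cdot 256^t \le 2^{k/4}$. So the CG-rank is at least $k/32 - \orderO(\log k)$.
\end{proof}

\subsection{Few hubs imply small coefficients}

We turn to upper bounds. If $S = \emptyset$ and $\bar S$ contains no copy of some subset of $Q_m$, then $n < m$ and the CG-rank is at most $n$ (see~\cite{ES}); the gap is then $1$. \emph{In all upper bounds we therefore assume that $S \ne \emptyset$.} Note also that excluding a subset of $Q_m$ forces the notch to be at most $m$.

For $c \in \R^n_{\ge 0}$, call a set $T$ \emph{tight} if it lies in the support of $c$ and $c(T) = 1$. Call $c$ \emph{rigid} if $c \ne 0$ and $c$ is the only solution $y$ of the system
\begin{equation} \label{eq:rigid}
 y_i = 0 \quad (\text{whenever } c_i = 0), \qquad y(T) = 1 \quad (\text{whenever $T$ is tight}).
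\end{equation}
In this case each positive coordinate belongs to a tight set, so $c \in [0,1]^n$. Also, the hyperplane $c\tr x = 1$ is spanned by its $0/1$-points, since a vector orthogonal to all of them solves the homogeneous version of~\eqref{eq:rigid}.

\begin{lem} \label{lem:rigid}
The polytope $\conv(S)$ is cut out of $[0,1]^n$ by valid inequalities, each of which reads $c\tr x \ge 1$ with $c$ rigid after flipping some coordinates.
\end{lem}

\begin{proof}
A point of $[0,1]^n \setminus \conv(S)$ violates some valid inequality. After flipping and scaling, this inequality reads $c\tr x \ge 1$, where $c$ lies in $\{y \in \R^n_{\ge 0} : y(T) \ge 1 \text{ for all } T \in S\}$. The vector $c$ dominates a convex combination of vertices of this polyhedron, so we may take $c$ to be a vertex. Every vertex is rigid.
\end{proof}

The next lemma uses a graph of two-term equations, as does the analysis of notch $3$ in~\cite{BFHW}. The new point is that long paths in this graph affect only the coefficients of the hubs. Let $C_m := (2m)^{3m}$.

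\begin{lem} \label{lem:hubs}
Let $k \ge 0$ and $m \ge k+3$, and suppose that $\bar S$ contains no copy of $D_{k+1,m}$. Let $c\tr x \ge 1$ be valid for $S$, where $c$ is rigid and $c_1 \le \dots \le c_n$. Then there is a positive integer $\delta$ such that $\delta c$ is integral,
\[
 \delta \le C_m n^k, \qquad \text{and} \qquad \delta c_l \le C_m n^{k-1} \quad \text{for all } l \le k.
\]
\end{lem}

\begin{proof}
If $n < m$, then Cramer's rule applied to~\eqref{eq:rigid} gives a suitable $\delta \le n! \le C_m$. So let $n \ge m$. Some member of $D_{k+1,m}$ lies in $S$, and $\{k+1,m-1,m\}$ is a member of largest weight. Therefore
\begin{equation} \label{eq:heaviest}
 c_{k+1} + c_{m-1} + c_m \ge 1.
\end{equation}
In particular, any $m$ entries of $c$ sum to at least $1$, so tight sets have at most $m$ elements.

Let $V := \{i : c_i > c_m\}$. Define a graph on $V$ by joining $i$ and $j$ if they lie in a common tight set. By~\eqref{eq:heaviest}, every further element $l$ of this tight set has $c_l < c_{k+1}$, and hence $l \le k$. So a tight set has at most two elements in $V$, and each edge $ij$ yields an equation
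\begin{equation} \label{eq:edge}
 c_i + c_j = 1 - c(U_{ij}) \qquad \text{with } U_{ij} \subseteq [k].
\end{equation}

We claim that for each $i \in [n]$ there are integers $\lambda_{i0}, \dots, \lambda_{im}$ with
\begin{equation} \label{eq:form}
 2c_i = \lambda_{i0} + \sum_{l=1}^m \lambda_{il} c_l,
\end{equation}
where $|\lambda_{il}| \le 4n$ for $l \in [k]$, and $|\lambda_{il}| \le 2m$ for all other $l$. For $i \notin V$ we use the identity $2c_i = 2c_{\min\{i,m\}}$. Now let $i \in V$, and let $W$ be its component. There are three cases.

If $W$ is not bipartite, then $i$ lies on a closed walk of odd length at most $2n$. The alternating sum of the equations~\eqref{eq:edge} along this walk has the form~\eqref{eq:form}.

Next, suppose that some tight set $T$ satisfies $T \cap V = \{j\}$ with $j \in W$. Then $c_j = 1 - c(T \setminus \{j\})$, and $c(T \setminus \{j\})$ is a sum of fewer than $m$ terms, each equal to one of $c_1, \dots, c_m$. Applying~\eqref{eq:edge} along a path from $j$ to $i$, and doubling the result, again gives~\eqref{eq:form}.

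In the remaining case $W$ is bipartite, and every tight set that meets $W$ does so in the two ends of an edge. Adding $1$ to $c$ on one side of $W$ and subtracting $1$ on the other side gives a second solution of~\eqref{eq:rigid}. This is impossible, and the claim follows.

Substitute $y_i = \frac12(\lambda_{i0} + \sum_l \lambda_{il} z_l)$ into~\eqref{eq:rigid} and multiply each equation by $2$. We obtain an integer system in $z_1, \dots, z_m$. Since $y_l = z_l$ for $l \le m$, its only solution is $(c_1, \dots, c_m)$. Each equation of~\eqref{eq:rigid} has at most $m$ terms. Hence the entries of the first $k$ columns have absolute value at most $4mn$, while the other entries and the right-hand sides have absolute value at most $4m^2$.

Choose $m$ independent equations, and let $D$ be the absolute value of their determinant. Then $D \le m!\,(4m^2)^m n^k$. By Cramer's rule, $Dc_1, \dots, Dc_m$ are integers. For $l \le k$ the rule replaces one of the first $k$ columns by the right-hand side, so $Dc_l \le m!\,(4m^2)^m n^{k-1}$. By~\eqref{eq:form}, we can take $\delta := 2D$.
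\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
Suppose that $\G$ misses $D_{1,m}$, where we may assume $m \ge 3$. Lemma~\ref{lem:rigid} and Lemma~\ref{lem:hubs} with $k = 0$ bound the gap by $C_m$. If instead $\G$ contains every $D_{1,m}$, then it contains $\HS$ for all the sets in Proposition~\ref{prop:onehub}.
\end{proof}

\section{Proof of the Bounded Rank Theorem} \label{sec:bounded}

We use that the CG-closure is monotone under inclusion, commutes with flipping, and satisfies $F' = R' \cap F$ for every face $F$ of $R$ (see~\cite[Lem.~5.17]{CCZ}). The next two statements adapt the face induction and the scaling argument of Eisenbrand \& Schulz~\cite{ES}, with the notch in place of the dimension.

\begin{lem} \label{lem:chain}
Let $S$ have notch at most $p$. For $0 \le j \le s$, let $f_j(x) = a_j\tr x - \beta_j$ be nonnegative on $S$, where $a_j \in \Z^n_{\ge 0}$ and $\beta_j \in \Z$. Suppose that $f_0 \ge 0$ on $R$, and that $f_{j-1}(x) \ge 0$ implies $f_j(x) \ge -1$ for all $j \in [s]$ and $x \in [0,1]^n$. Then $f_s \ge 0$ on $R^{(2s+2p)}$.
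\end{lem}

\begin{proof}
For $0 \le i \le p$ and $0 \le j \le s$, we show by induction on $i + j$ that $f_j(x) \ge 0$ for every $x \in R^{(2i+2j)}$ with at least $p - i$ coordinates equal to $1$. This is clear for $j = 0$. For $i = 0$, the point $x$ dominates all vertices of some $p$-dimensional face of the cube, and one of them lies in $S$. Hence $f_j(x) \ge 0$.

Let $i, j \ge 1$ and $t := 2i + 2j - 2$. Fix a set $T$ of size $p - i$, and consider the face $G := \{x \in R^{(t)} : x_l = 1 \text{ for all } l \in T\}$. By the statement for $(i, j-1)$, we have $f_j \ge -1$ on $G$. So $F := \{x \in G : f_j(x) = -1\}$ is a face of $G$, and it contains no integer point. By the statement for $(i-1, j)$, every point of $F$ has $x_l < 1$ for all $l \notin T$. Thus every point of $F'$ has $x_l = 0$ for all $l \notin T$, and is integral. It follows that $G' \cap F = F' = \emptyset$. Therefore $f_j > -1$ on $G'$, and $f_j \ge 0$ on $G^{(2)} = R^{(t+2)} \cap G$.
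\end{proof}

As in~\cite{ES}, a vector $a$ is \emph{saturated} for $R^{(t)}$ if $a\tr x$ has the same minimum over $R^{(t)}$ as over $S$. Vectors are rounded coordinatewise.

\begin{cor} \label{cor:scaling}
Let $S$ have notch at most $p$, where $p \ge 1$. Let $a \in \Z^n_{\ge 0}$ and $g, h, t \in \Z_{\ge 0}$.
\begin{enumerate}[(a)]
\item Let $a\tr x \ge \beta$ be valid for $S$, with $\beta \in \Z$. If $a\tr x \ge \beta - g$ on $R^{(t)}$, then $a\tr x \ge \beta$ on $R^{(t+2g+2p)}$.
\item If $\lfloor a/2^h \rfloor$ is saturated for $R^{(t)}$, then $a$ is saturated for $R^{(t+2p(h+1))}$.
\item If $\|a\|_\infty < 2^h$, then $a$ is saturated for $R^{(2p(h+1))}$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), apply Lemma~\ref{lem:chain} to $R^{(t)}$ and the functions $a\tr x - \beta + g - j$ for $0 \le j \le g$.

For (b), let $b_i := \lfloor a/2^i \rfloor$, and let $\mu_i$ be the minimum of $b_i\tr x$ over $S$. Every set of size $p$ contains a member of $S$, so $\mu_{i+1}$ is attained by a set of size at most $p$. Evaluating $b_i$ on this set gives $\mu_i \le 2\mu_{i+1} + p$. Since $b_i \ge 2b_{i+1}$, the inequality $b_{i+1}\tr x \ge \mu_{i+1}$ implies $b_i\tr x \ge \mu_i - p$ on the cube. Now apply Lemma~\ref{lem:chain} to $R^{(t)}$ and the following sequence, for which $s = ph$. It starts with $b_h\tr x - \mu_h$. Then, for $i = h-1, \dots, 0$ in turn, it runs through $b_i\tr x - \mu_i + j$ for $j = p-1, \dots, 0$.

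Part (c) follows from (b), as the zero vector is saturated for $R$.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:bounded} the gap may be large, but Lemma~\ref{lem:hubs} bounds the smallest coefficient of each inequality. A bounded number of halvings makes this coefficient zero, and what remains has no hub.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The notch is at most $m$. Let $h$ be the least integer with $2^h > C_m$. By Lemma~\ref{lem:rigid}, it suffices to derive a valid inequality $c\tr x \ge 1$ with $c$ rigid and $c_1 \le \dots \le c_n$. Lemma~\ref{lem:hubs} with $k = 1$ gives an integral positive multiple $a$ of $c$ with $a_1 \le C_m$. Thus $b := \lfloor a/2^h \rfloor$ has $b_1 = 0$.

We claim that $b$ is saturated for $R^{(t)}$, where $t := 2m(h+1)$. Let $\mu$ be the minimum of $b\tr x$ over $S$, and let
\[
 S^* := \Bigl\{ (x_2, \dots, x_n) \in \{0,1\}^{n-1} : \sum_{i \ge 2} b_i x_i \ge \mu \Bigr\}.
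\]
Since $b_1 = 0$, we have $S \subseteq \{0,1\} \times S^*$. Observe that $D_{2,m} \subseteq \{0,1\} \times D_{1,m-1}$. Hence the complement of $S^*$ contains no copy of $D_{1,m-1}$. By Lemma~\ref{lem:rigid} and Lemma~\ref{lem:hubs} with $k = 0$, the polytope $\conv(S^*)$ is cut out of $[0,1]^{n-1}$ by inequalities with integer coefficients of absolute value at most $C_{m-1} < 2^h$. They are valid for $S$, so by Corollary~\ref{cor:scaling}(c) they hold on $R^{(t)}$. Thus $R^{(t)} \subseteq [0,1] \times \conv(S^*)$, and $b\tr x \ge \mu$ on $R^{(t)}$, as claimed.

By Corollary~\ref{cor:scaling}(b), the vector $a$ is saturated for $R^{(2t)}$. Finally,
\[
 2t \le 4m\bigl(3m \log(2m) + 2\bigr) \le 13m^2 \log(2m). \qedhere
\]
\end{proof}

\section{Approximating the Integer Hull when a Ball is Excluded} \label{sec:apx}

For sets of notch $p$, about $p/\varepsilon$ rounds suffice to derive a valid inequality up to a factor $1 - \varepsilon$, see~\cite[Sec.~4]{BFHW}. We now show that if a ball $B_m$ is excluded, then $\orderO(\log\log(1/\varepsilon))$ rounds suffice for fixed $m$.

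\begin{thm} \label{thm:apx}
Let $m \ge 3$, and suppose that $\bar S$ contains no copy of $B_m$. Let $c\tr x \ge 1$ be valid for $S$, with $c \in \R^n_{\ge 0}$. Let $N \ge 4$, and let $t \ge 400m^2(6m \log\log N + 2)$ be an integer. Then $c\tr x \ge 1 - 32m^2/N$ on $R^{(t)}$. If $\delta c$ is integral for some positive integer $\delta \le N$, then $c\tr x \ge 1$ on $R^{(t)}$.
\end{thm}

Fix $m$, $R$ and $c$ as in the theorem, and let $K := \{i : c_i < 1/3\}$. All subsets of $K$ of size at most $3$ lie in $\bar S$, so $|K| < m$. For integers $q \ge 1$ and $t \ge 0$, put
\[
 \eta(q) := \max_{i \in K} \operatorname{dist}(qc_i, \Z), \qquad
 e(t) := \max\Bigl\{0,\ 1 - \min_{x \in R^{(t)}} c\tr x\Bigr\},
\]
where $\eta(q) := 0$ if $K = \emptyset$. The key fact is that only the few coordinates in $K$ need to be approximated by rational numbers. On the other coordinates we use the half-integrality of systems with two variables per inequality (see~\cite{HMNT}), and the rounding errors cancel on average.

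\begin{lem} \label{lem:step}
If $q \cdot e(t) \le 32m^2$, then $e(t + 400m^2) \le 4m^2 \eta(q)/q$.
\end{lem}

\begin{proof}
Write $\eta := \eta(q)$. For $i \in K$, let $\alpha_i$ be an integer nearest to $qc_i$ if $m\eta < 1$, and let $\alpha_i := \lceil qc_i \rceil$ otherwise. In both cases,
\[
 \alpha_i \ge 0, \qquad \alpha_i \ge qc_i - \tfrac12, \qquad |\alpha_i - qc_i| \le m\eta.
\]
For $i \notin K$, let $\alpha_i := qc_i + m^2\eta$, which need not be an integer.

We first check that $\alpha(T) \ge q$ for every $T \in S$. If $T \subseteq K$, then $\alpha(T)$ is an integer greater than $q - 1$. If $T \not\subseteq K$, then the extra term $m^2\eta$ makes up for all losses on $K$.

For $u \in [0,1)$, define $a(u) \in \Z^n_{\ge 0}$ by
\[
 a_i(u) := \lfloor 3\alpha_i + u \rfloor + \lceil 3\alpha_i - u \rceil.
\]
Fix $u$ and write $a := a(u)$. For $i \in K$ we have $a_i = 6\alpha_i$. For $i \notin K$ we have $3\alpha_i \ge q$, and hence $a_i \ge 2q$.

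We claim that $a\tr x \ge 6q$ is valid for $S$. Let $T \in S$. If $|T \setminus K| \ge 3$, the claim is immediate. Otherwise, let $b := 3q - 3\alpha(T \cap K)$. This is an integer with $3\alpha(T \setminus K) \ge b$, and we need to show that $\sum_{i \in T \setminus K} a_i \ge 2b$. This is clear if $T \setminus K$ is empty. If $T \setminus K = \{i\}$, then both summands of $a_i$ are at least $b$. If $T \setminus K = \{i,j\}$, then
\[
 \lceil 3\alpha_j - u \rceil \ge \lceil b - 3\alpha_i - u \rceil = b - \lfloor 3\alpha_i + u \rfloor.
\]
Adding the same inequality with $i$ and $j$ exchanged gives $a_i + a_j \ge 2b$, which proves the claim.

Next we show that $a\tr x \ge 6q$ almost holds on $R^{(t)}$. For $i \notin K$ we have $a_i \ge 6\alpha_i - 1 \ge (6q-3)c_i$, and for $i \in K$ we have $a_i \ge 6qc_i - 3$. So every $x \in R^{(t)}$ satisfies
\[
 a\tr x \ge (6q-3)\,c\tr x - 3m \ge 6q - 3 - 3m - 6q \cdot e(t) \ge 6q - 194m^2.
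\]
The notch is at most $m$, so Corollary~\ref{cor:scaling}(a) gives $a\tr x \ge 6q$ on $R^{(t+400m^2)}$.

This holds for every $u$, and $\int_0^1 a(u)\,du = 6\alpha$. Therefore every $x \in R^{(t+400m^2)}$ satisfies
\[
 q \le \alpha\tr x \le (q + 3m^2\eta)\,c\tr x + m^2\eta,
\]
where we used $c_i \ge 1/3$ for $i \notin K$. Rearranging gives $c\tr x \ge 1 - 4m^2\eta/q$.
\end{proof}

To iterate Lemma~\ref{lem:step}, define
\[
 N_0 := 1, \qquad N_{j+1} := \Bigl\lfloor 8 \max_{1 \le q \le N_j} \frac{q}{\eta(q)} \Bigr\rfloor.
\]
If $\eta(q) = 0$ for some $q \le N_j$, we set $N_{j+1} := \infty$ and stop. Since $\eta(q) \le 1/2$, we always have $N_{j+1} \ge 16N_j$. A single step may gain only a constant factor. However, Dirichlet's pigeonhole argument, applied to many scales at once, shows that there are few steps of any given size.

\begin{lem} \label{lem:dirichlet}
Let $\Lambda \ge 16$ be a power of $2$. Then at most $6m$ indices $j$ satisfy $\Lambda \le N_{j+1}/N_j < \Lambda^2$.
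\end{lem}

\begin{proof}
Let $J$ be a finite set of such indices that does not contain the smallest one. Then $N_j \ge \Lambda$ for $j \in J$, and $N_j \ge \Lambda N_i$ for $i < j$ in $J$. Put $u_j := \lceil 2N_j/\Lambda \rceil \le 3N_j/\Lambda$, and consider the $(\Lambda/4)^{|J|}$ sums
\[
 s = \sum_{j \in J} k_j u_j, \qquad k_j \in \{0, \dots, \Lambda/4 - 1\}.
\]
The term with index $j$ is at most $\frac34 N_j$. All terms with smaller index together contribute at most $\frac34 N_j (\Lambda^{-1} + \Lambda^{-2} + \cdots) \le N_j/\Lambda$.

Take two different choices of digits, and let $j$ be the largest index at which they differ. The absolute difference $q$ of the two sums satisfies $N_j/\Lambda \le q \le N_j$. By the definition of $N_{j+1}$,
\[
 \eta(q) \ge \frac{q}{N_{j+1}} > \Lambda^{-3}.
\]
Divide $[0,1)^K$ into boxes of side $\Lambda^{-3}$. We have shown that the points $(sc_i \bmod 1)_{i \in K}$ lie in distinct boxes. Hence $\Lambda^{|J|/2} \le (\Lambda/4)^{|J|} \le \Lambda^{3|K|}$, and so $|J| + 1 \le 6|K| + 1 \le 6m$.
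\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $\tau := 400m^2$. We claim that $e(j\tau) \le 32m^2/N_j$ whenever $N_j$ is defined. This holds for $j = 0$. If it holds for $j$, then Lemma~\ref{lem:step} applies at time $j\tau$ to every $q \le N_j$, and the best choice of $q$ gives the claim for $j+1$.

Let $s$ be the number of indices $j$ with $N_{j+1} \le N$. For each of them, $N_{j+1}/N_j$ lies in an interval $[\Lambda, \Lambda^2)$ with $\Lambda = 2^{2^i}$ and $2 \le i \le \log\log N$. By Lemma~\ref{lem:dirichlet}, $s \le 6m \log\log N$, so $t \ge (s+2)\tau$. Since $N_{s+1} > N$, the first assertion follows. If $\delta c$ is integral and $\delta \le N$, then $\eta(\delta) = 0$. Hence $N_{s+1}$ or $N_{s+2}$ is infinite, and $e(t) = 0$.
\end{proof}

\section{Proof of Main Theorem} \label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\G$ misses the graph induced by $X \subseteq Q_m$ and $\HS \in \G$, then $\bar S$ contains no copy of $X$. Each family of obstructions is increasing in $m$, so we may assume $m \ge 4$. Conversely, if $\G$ contains the graph induced by $X$, then it contains $\HS$ whenever $\bar S \subseteq X$. The lower bounds in (ii), (iii) and (iv) thus follow from Proposition~\ref{prop:twohubs}, Proposition~\ref{prop:ball} and~\cite{RS}, respectively. The upper bound in (i) is Theorem~\ref{thm:bounded}, and the one in (iv) is~\cite{DelPia}.

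For the two remaining upper bounds, by Lemma~\ref{lem:rigid} it suffices to derive a valid inequality $c\tr x \ge 1$ with $c$ rigid and $c_1 \le \dots \le c_n$.

Suppose that $\bar S$ contains no copy of $B_m = D_{m-2,m}$. Lemma~\ref{lem:hubs} with $k = m-3$ gives a positive integer $\delta \le N := C_m n^{m-3}$ such that $\delta c$ is integral. By Theorem~\ref{thm:apx}, the inequality holds after $\orderO(m^3(\log m + \log\log n))$ rounds. This proves (ii).

Finally, suppose that $\bar S$ contains no copy of $Q_m$. Then any $m$ entries of $c$ sum to at least $1$, so each equation in~\eqref{eq:rigid} has at most $m$ terms. By Cramer's rule and Hadamard's inequality, $\delta c$ is integral for some positive integer $\delta \le m^{n/2}$. As $\|\delta c\|_\infty \le \delta$, Corollary~\ref{cor:scaling}(c) yields the inequality after at most $mn \log m + 4m$ rounds. This proves (iii).
\end{proof}

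\section{The split rank} \label{sec:split}

A \emph{split} is a strip $\{x : \pi_0 < \pi\tr x < \pi_0 + 1\}$ with $\pi \in \Z^n$ and $\pi_0 \in \Z$. The \emph{split closure} of $R$ is the intersection of the sets $\conv(R \setminus \Sigma)$ over all splits $\Sigma$. It is a rational polytope contained in $R'$, see~\cite{CKS}, and it is monotone in $R$. We write $R^{[t]}$ for its $t$-th iterate. The \emph{split rank} is the least $t$ with $R^{[t]} = \conv(S)$. Theorem~\ref{thm:other}(b) follows from Propositions~\ref{prop:splitupper} and~\ref{prop:splitlower} below.

\begin{prop} \label{prop:splitupper}
If $\bar S$ contains no copy of $B_m$, then $R$ has split rank at most $m + 7$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:rigid}, it suffices to derive a valid inequality $c\tr x \ge 1$ with $c \ge 0$. As before, $K := \{i : c_i < 1/3\}$ has fewer than $m$ elements. Fix the coordinates in $K$ to $0/1$-values. Let $F$ be the resulting face of $R$, and let $S^*$ be the set of $0/1$-points that have these values and satisfy $c\tr x \ge 1$.

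In the cube on the coordinates outside $K$, the set $S^*$ contains all points with at least three ones, so its notch is at most $3$. It is also the set of $0/1$-points of $\conv(F \cup S^*)$. This polytope therefore has CG-rank at most $8$, by~\cite[Sec.~5]{BFHW}. Hence $c\tr x \ge 1$ holds on $F^{(8)} = R^{(8)} \cap F$.

We have shown that $c\tr x \ge 1$ at every point of $R^{[8]}$ that is integral on $K$. By sequential convexification~\cite{BCC}, applying the splits $0 < x_i < 1$ for $i \in K$ one after the other leaves exactly the convex hull of these points. So the inequality holds on $R^{[8+|K|]}$.
\end{proof}

The lower bound rests on a Ramsey-type property of almost additive functions.

\begin{lem} \label{lem:ramsey}
For every integer $M_0 \ge 1$ there is an integer $M \ge M_0$ with the following property. Let $g : \{-M, \dots, M\} \to \Z$ and $\pi_0 \in \Z$, and suppose that $g(a) + g(b) + g(c) \in \{\pi_0, \pi_0+1\}$ whenever $a + b + c = 0$. Then there are integers $\lambda$ and $1 \le d \le M/M_0$ such that $g(jd) = g(0) + j\lambda$ for all $|j| \le M_0$.
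\end{lem}

\begin{proof}
Suppose that there is a counterexample for every $M$. Subtracting an integer affine function, we may assume that $g(0) = g(1) = 0$. Changing the sign of $g$ if necessary, we may then assume that all the sums lie in $\{0,1\}$. Comparing the triples $(a, b, -a-b)$ and $(a+b, 0, -a-b)$ gives
\begin{equation} \label{eq:quasi}
 |g(a+b) - g(a) - g(b)| \le 1,
\end{equation}
and so $|g(a)| \le |a|$. Thus a subsequence of the counterexamples converges pointwise to a function $g : \Z \to \Z$. Its sums lie in $\{0,1\}$, and the conclusion fails for it for every $d \ge 1$.

By~\eqref{eq:quasi} and Fekete's lemma, there is a real number $\theta$ such that $\varphi(a) := g(a) - \theta a$ is bounded. Let $s := \sup \varphi$ and $r := \inf \varphi$. The triples $(a, a, -2a)$ give $0 \le 2\varphi(a) + \varphi(-2a) \le 1$. Hence $2s + r \le 1$ and $2r + s \ge 0$, which imply $s \le 2/3$ and $r \ge -1/3$. By Dirichlet's theorem, there are integers $d \ge 1$ and $\lambda$ with $|\theta d - \lambda| < 1/(3M_0)$. For $|j| \le M_0$, the integer $g(jd) - j\lambda = \varphi(jd) + j(\theta d - \lambda)$ lies strictly between $-1$ and $1$, so it is zero. This is a contradiction.
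\end{proof}

\begin{prop} \label{prop:splitlower}
For every $t$, there are an $n$ and a polytope $R \subseteq [0,1]^n$ with $\bar S \subseteq B_n$ and split rank greater than $t$.
\end{prop}

\begin{proof}
Index the coordinates by the items of $X = X(M,N) := \{-M, \dots, M\} \times [N]$, and give the item $(a,i)$ the weight $w_{(a,i)} := a$. Call a triple $T \subseteq X$ \emph{balanced} if $w(T) = 0$. Let
\[
 P(M,N) := \bigl\{ x \in [0,1]^X : x(X) = 3,\ x(T) \le \tfrac52 \text{ for every unbalanced triple } T \bigr\}.
\]
The integer points of this polytope are the balanced triples. Call an injection $X(M_0,N_0) \to X(M,N)$ a \emph{$d$-embedding} if it multiplies all weights by the positive integer $d$. After padding with zeros, a $d$-embedding maps $P(M_0,N_0)$ into $P(M,N)$. By monotonicity, it maps $P(M_0,N_0)^{[t]}$ into $P(M,N)^{[t]}$.

We claim that for every $t$ there are $M \ge 1$, $N \ge 6$ and a point $x^* \in P(M,N)^{[t]}$ with $w\tr x^* = 1$. This implies the proposition. Indeed, let $R$ be the convex hull of $P(M,N)$ and all $0/1$-points with at least four ones. Then $\bar S \subseteq B_n$ and $x^* \in R^{[t]}$. But $x^* \notin \conv(S)$, since every $x \in \conv(S)$ with $x(X) = 3$ has $w\tr x = 0$.

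For $t = 0$, take $M = 1$ and $N = 6$, and put the value $\frac12$ on two items of weight $1$ and four items of weight $0$. For the induction step, let $x^* \in P(M_0,N_0)^{[t]}$ with $w\tr x^* = 1$. Take $M$ from Lemma~\ref{lem:ramsey}, and let $N := 2N_0$ and $P := P(M,N)^{[t]}$. Using a $1$-embedding, we also regard $x^*$ as a point of $P$.

We first show that for every split $\Sigma$, given by $(\pi, \pi_0)$, there is a point $y \in P \setminus \Sigma$ with $w\tr y \ge \frac12$. We may assume that $x^* \in \Sigma$. If some balanced triple $T$ has $\pi(T) \notin \{\pi_0, \pi_0+1\}$, then the midpoint of $x^*$ and $T$ is such a point.

So suppose that $\pi(T) \in \{\pi_0, \pi_0+1\}$ for all balanced triples. Any two items of equal weight can be completed to balanced triples by the same pair of other items, so their $\pi$-values differ by at most $1$. Hence, for each $a$, some $N_0$ items of weight $a$ have a common $\pi$-value $g(a)$. As $N_0 \ge 3$, Lemma~\ref{lem:ramsey} applies to $g$ and yields $d$ and $\lambda$. Let $y \in P$ be the image of $x^*$ under a $d$-embedding of $X(M_0,N_0)$ into the selected items. Then $\pi\tr y = 3g(0) + \lambda$ is an integer, so $y \notin \Sigma$. Moreover $w\tr y = d \ge 1$.

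It remains to find one point that survives all splits. For this we use a height argument of the kind found in~\cite{CKS,BCM}. Let $F$ be the convex hull of the balanced triples. Consider a linear function that is constant on $F$. By the exchange above, its coefficients depend only on the weight, and by the comparison behind~\eqref{eq:quasi}, they depend on it affinely. Thus the affine hull of $F$ is $\{x : x(X) = 3,\ w\tr x = 0\}$.

Fix $z$ in the relative interior of $F$, and let $x_\varepsilon := (1-\varepsilon)z + \varepsilon x^*$ for $0 < \varepsilon \le \frac14$. Given a split $\Sigma$, take $y$ as above and put $\gamma := \varepsilon/(w\tr y) \le 2\varepsilon$. The point $z' := (x_\varepsilon - \gamma y)/(1-\gamma)$ lies in the affine hull of $F$, and $\|z' - z\|_\infty \le 6\varepsilon$. So $z' \in F$ once $\varepsilon$ is below a threshold that does not depend on $\Sigma$. Then $x_\varepsilon = \gamma y + (1-\gamma)z' \in \conv(P \setminus \Sigma)$.

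Therefore $x_{1/q} \in P(M,N)^{[t+1]}$ for every large integer $q$, and $w\tr x_{1/q} = 1/q$. A $q$-embedding into $X(qM,N)$ completes the induction.
\end{proof}

Several questions remain. The proof of Proposition~\ref{prop:splitlower} uses compactness and gives no growth rate, so it would be interesting to have a full analogue of Theorem~\ref{thm:main} for the split rank. We also do not know whether the logarithm in Theorem~\ref{thm:bounded} is needed. Finally, let $m \ge 4$ be the largest integer such that $\bar S$ contains a copy of $D_{2,m}$. By Theorem~\ref{thm:bounded} and Proposition~\ref{prop:twohubs}, the largest CG-rank of a polytope in the cube that \emph{contains} $S$ lies between $\log\log m - \orderO(1)$ and $\orderO(m^2 \log m)$. Our results do not characterize bounded rank among the polytopes whose set of $0/1$-points \emph{equals} $S$. Proposition~\ref{prop:onehub} shows that bounded gap is not necessary in that setting either.

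\begin{thebibliography}{99}

\bibitem{BCC}
E.~Balas, S.~Ceria, and G.~Cornu\'ejols, \emph{A lift-and-project cutting plane algorithm for mixed 0-1 programs}, Math. Program. \textbf{58} (1993), 295--324.

\bibitem{BCM}
A.~Basu, G.~Cornu\'ejols, and F.~Margot, \emph{Intersection cuts with infinite split rank}, Math. Oper. Res. \textbf{37} (2012), 21--40.

\bibitem{BFHW}
Y.~Benchetrit, S.~Fiorini, T.~Huynh, and S.~Weltge, \emph{Characterizing polytopes in the 0/1-cube with bounded Chv\'atal-Gomory rank}, Math. Oper. Res. \textbf{43} (2018), 718--725.

\bibitem{Chvatal73}
V.~Chv\'atal, \emph{Edmonds polytopes and a hierarchy of combinatorial problems}, Discrete Math. \textbf{4} (1973), 305--337.

\bibitem{CCZ}
M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli, \emph{Integer programming}, Graduate Texts in Mathematics, vol.~271, Springer, 2014.

\bibitem{CKS}
W.~Cook, R.~Kannan, and A.~Schrijver, \emph{Chv\'atal closures for mixed integer programming problems}, Math. Program. \textbf{47} (1990), 155--174.

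\bibitem{CL}
G.~Cornu\'ejols and D.~Lee, \emph{On some polytopes contained in the 0,1 hypercube that have a small Chv\'atal rank}, Math. Program. \textbf{172} (2018), 467--503.

\bibitem{DelPia}
A.~Del Pia, \emph{A quadratic upper bound on the Chv\'atal rank of polytopes in the 0/1-cube}, arXiv:2609.32210, 2026.

\bibitem{ES}
F.~Eisenbrand and A.~S. Schulz, \emph{Bounds on the Chv\'atal rank of polytopes in the 0/1-cube}, Combinatorica \textbf{23} (2003), 245--261.

\bibitem{HMNT}
D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir, \emph{Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality}, Math. Program. \textbf{62} (1993), 69--83.

\bibitem{RS}
T.~Rothvo{\ss} and L.~Sanit\`a, \emph{0/1 polytopes with quadratic Chv\'atal rank}, Oper. Res. \textbf{65} (2017), 212--220.

\end{thebibliography}

\end{document}
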